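\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Zb}{\overline{\mathcal{Z}}_n}

\begin{document}

\begin{center}
{\large\bf Robust estimation in controlled branching processes without the family tree}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
We study the estimation of the offspring parameter of a supercritical controlled branching process when each individual is an outlier with probability $\alpha$ and only the numbers of individuals and progenitors are recorded. We assume a regular offspring family with exponential tails, indexed by its mean, an asymptotically linear control, and an initial population large enough to make early extinction unlikely. For $r$ independent trajectories of $n$ generations with growth rate $\tau_\theta$, the minimax rate is proved to be $\{(\tau_\theta^{-n}+\alpha\log(er))/r\}^{1/2}$ whenever $\alpha r\log(er)\le1$. For larger $r$ it is determined up to a factor $\log(e/\alpha)$. The optimal estimator takes $\alpha$ as known and uses the outliers visible in small generations to remove the bias caused by those hidden in large ones. For one trajectory we give an estimator which does not need $\alpha$, has the optimal limiting error $\alpha^{1/2}$ and, in uncontaminated power series models, is as efficient as maximum likelihood based on the entire family tree.

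\vspace{6pt}
\noindent{\it Key words and phrases:} Controlled branching process, gross errors, incomplete data, minimax rate, robustness.
\end{quotation}

\section{Introduction}

Branching processes describe populations whose members reproduce independently according to a common law, and they are fitted to data in cell biology, ecology and epidemiology. In a controlled branching process (CBP), in the form due to Yanev (1975), a random mechanism decides how many progenitors there are in each generation. Migration and harvesting can be modelled in this way.

The maximum likelihood estimator of the offspring mean is the number of births divided by the number of progenitors, so one aberrant family can move it arbitrarily far. For Bienaym\'e--Galton--Watson processes, Sriram and Vidyashankar (2000) proposed the minimum Hellinger distance estimator as a remedy, Stoimenova, Atanasov and Yanev (2004) used trimming, and Schuhmacher, Sturm and Z\"ahle (2016) studied the qualitative robustness of the Lotka--Nagaev estimator. For CBPs, Gonz\'alez, Minuesa and del Puerto (2015) showed that the minimum disparity estimators of Lindsay (1994) combine robustness with asymptotic efficiency. A Bayesian version is in Gonz\'alez, Minuesa, del Puerto and Vidyashankar (2021).

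The theory of these disparity methods requires the number of children of every individual, whereas usually only counts are available. Gonz\'alez, Minuesa and del Puerto (2015, Remark 6) suggest reconstructing the offspring law from the counts by the EM algorithm, and leave the resulting estimators unstudied. There are two obstacles. First, in the supercritical case essentially only the offspring mean and variance can be estimated consistently from counts (Lockhart (1982); Braunsteins, Hautphenne and Kerlidis (2025)), and neither is robust. Second, if each individual is an outlier with probability $\alpha$, then all the generations much larger than $1/\alpha$ are contaminated, so there is no clean majority of observations.

The aim of this paper is to determine how much robustness is possible with counts alone. We work with a regular offspring family with exponential tails, indexed by its mean $\theta$, and with an asymptotically linear control giving a growth rate $\tau_\theta>1$. The initial population is taken large enough for the prescribed confidence level. If $r$ independent trajectories are observed for $n$ generations and $\alpha r\log(er)\le1$, we prove that the minimax rate over gross error neighbourhoods of size $\alpha$ is
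\begin{equation}\label{eq:rate}
R(\theta)=\left(\frac{\tau_\theta^{-n}+\alpha\log(er)}{r}\right)^{1/2}.
\end{equation}
This has three consequences. First, for one long trajectory the loss of the genealogy raises the error from $\alpha$ to $\alpha^{1/2}$, and no further. That order is attained without knowing $\alpha$ and, in power series families, without loss of efficiency at the model. Second, although contamination is a systematic effect, the error decreases with $r$ almost as a standard deviation does, until it is within a logarithmic factor of $\alpha$. So about $1/\alpha$ trajectories of counts nearly replace the genealogy. Third, this gain requires comparing generations of different sizes: if the outlier law may depend on the generation size, the error is at least of order $\alpha^{1/2}r^{-1/4}$. To our knowledge, no minimax bounds under gross errors were available for these samples.

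The closest results outside branching processes concern mean-shift contamination, for which see Carpentier, Delattre, Roquain and Verzelen (2021) and Diakonikolas, Iakovidis, Kane and Liu (2026). There the observations have a single noise level, whereas \eqref{eq:rate} comes from the interaction of many levels. Duval and Hoffmann (2011) study how the information about jumps changes with the sampling scale. We borrow the detection of jumps by thresholding (Mancini (2009)), the telescoping sums of multilevel Monte Carlo (Giles (2008)) and the cumulative sums of Page (1954). The lower bounds use Le Cam's two-point method, moment matching, and the extraction of a Bernoulli component (McDonald (1979)).

Section 2 contains the model and the assumptions. Section 3 treats one trajectory and Section 4 several. The lower bounds are stated in Section 5. Section 6 applies the results to the usual controls, for which the progenitors need not be observed, and Section 7 gives some concluding remarks. All the proofs are in the Appendix.

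\section{The probability model}

A CBP is defined by
\begin{equation}
Z_0=N,\qquad Z_{l+1}=\sum_{j=1}^{\phi_l(Z_l)}X_{lj},\quad l=0,1,\ldots,
\end{equation}
where the $X_{lj}$ are independent with a common law $g$ on the nonnegative integers. The controls $\{\phi_l(k)\}_{k\ge0}$ are nonnegative integer valued, are independent of each other and of the $X_{lj}$, and have the same one-dimensional laws for all $l$. We write $P_g$ for the resulting probability and put
\[
\Phi_l=\phi_l(Z_l),\qquad \Delta_l=\Phi_0+\dots+\Phi_l,\qquad \bar X_l=Z_{l+1}/\Phi_l\quad(\Phi_l>0).
\]
We observe $r\ge1$ independent copies of $\Zb=\{\Phi_l,Z_{l+1}:0\le l\le n-1\}$, with $n\ge 1$.

The model for $g$ is a family $\F_\Theta=\{p(\theta):\theta\in\Theta\}$, where $\Theta=[\theta_-,\theta_+]$ and $p(\theta)=\{p_x(\theta)\}_{x\ge0}$ has mean $\theta$ and variance $\sigma^2(\theta)$. We use the following assumptions, in which $\kappa\ge2$ and $\tau>0$ are constants.
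\begin{itemize}
\item[(A1)] $p_x(\theta)\le\kappa e^{-x/\kappa}$ and $\|p(\theta)^{1/2}-p(\theta')^{1/2}\|_2\le\kappa|\theta-\theta'|$, for all $x\ge0$ and $\theta,\theta'\in\Theta$.
\item[(A2)] $E[(\phi_0(k)-\tau k)^2]\le\kappa k$ for all $k\ge0$, and $\tau\theta_->1$.
\item[(A3)] $p_0(\theta)\ge1/\kappa$ and $p_1(\theta)\ge1/\kappa$, for all $\theta\in\Theta$.
\end{itemize}
The growth rate is $\tau_\theta=\tau\theta$. Conditions (A1) and (A3) hold for the Poisson, binomial, geometric and negative binomial families on compact intervals in the interior of their ranges of means. Condition (A3) is used only for the lower bounds. Beyond the constants in (A2), the control laws need not be known.

Put $v^2=\sup_\theta\sum_xx^2p_x(\theta)$. By (A1), $v<\infty$ and
\begin{equation}\label{eq:pointwise}
|p_x(\theta)-p_x(\theta')|\le2\kappa^{3/2}|\theta-\theta'|e^{-x/(2\kappa)}.
\end{equation}

For $0\le\alpha\le1$, the gross error neighbourhood (Huber (1964)) and the total variation neighbourhood of $p(\theta)$ are
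\[
\G(\theta,\alpha)=\{(1-\alpha)p(\theta)+\alpha q\}\ \subseteq\ \V(\theta,\alpha)=\{g:\|g-p(\theta)\|_1\le2\alpha\},
\]
where $q$ and $g$ range over all laws on the nonnegative integers, with no moment condition. The upper bounds are proved over $\V$, which allows inliers as well as outliers. The lower bounds are proved over $\G$.

\begin{remark}\label{rem:tree}
Splitting the sum which defines the mean at a large constant and using \eqref{eq:pointwise} gives $|\theta-\theta'|\le C\|p(\theta)-p(\theta')\|_1$. An infinite family tree determines $g$, so with the tree the minimum $l_1$-distance estimator has limiting error $O(\alpha)$ (Donoho and Liu (1988)). This is the benchmark for what follows.
\end{remark}

\section{Robustness and efficiency for one trajectory}

A contaminated total can be far from $\theta\Phi_l$, but then it cannot be concentrated. The next lemma makes this precise.

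\begin{lemma}\label{lem:conc}
Assume (A1). Let $S$ be a sum of $k$ independent variables with law $g\in\V(\theta,\alpha)$, where $\alpha+1/k<1/2$. If $P[|S/k-y|\le Mk^{-1/2}]\ge0.9$ for some real $y$ and some $M\ge1$, then
\[
(y-\theta)^2\le2\pi^2(200M^2+v^2)(\alpha+1/k).
\]
\end{lemma}

This suggests looking for a value of the parameter which fits a long initial stretch of generations. Let $H=3(\tau\theta_+)^2/(\tau\theta_--1)$ and $M=1000H^{1/2}\max\{1,v\}$. Call $l\ge1$ \emph{admissible} if $0<\Delta_l\le H\min\{\Phi_{l-1},\Phi_l\}$. For admissible $l$ define the truncated residual
\[
G_l(t)=\min\Big\{1,\ M^{-1}\Delta_l^{1/2}\max\{|\bar X_{l-1}-t|,|\bar X_l-t|\}\Big\},\qquad t\in\Theta,
\]
and put $G_l(t)=1$ for the other $l$. We measure the disparity between the sample and $t$ by
\begin{equation}
\rho_n(t)=\min_{0\le j\le n-1}\ \sum_{l=1}^{j}\Big(G_l(t)-\frac1{20}\Big),
\end{equation}
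and let $\tilde\theta_n$ be the smallest minimizer of this continuous function on $\Theta$.

Let $\hat m_n=(Z_1+\dots+Z_n)/\Delta_{n-1}$ be the usual estimator of the mean. Define $\theta^*_n$ as the point nearest to $\hat m_n$ in the closed interval with centre $\tilde\theta_n$ and radius $\Delta_{n-1}^{-1/2}\log(1+\Delta_{n-1})$. If $\Delta_{n-1}=0$, the radius is taken to be zero. Neither $\tilde\theta_n$ nor $\theta_n^*$ depends on $\alpha$.

\begin{theorem}\label{thm:one}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] For every $\epsilon\in(0,1)$ there is $N_0$, and for every $N\ge N_0$ there is $C$, such that for all $n\ge1$, $\alpha\in[0,1]$, $\theta\in\Theta$ and $g\in\V(\theta,\alpha)$,
\[
P_g\big[|\tilde\theta_n-\theta|>C(\tau_\theta^{-n/2}+\alpha^{1/2})\big]\le\epsilon .
\]
The same holds for $\theta_n^*$ after adding to the error the term $\Delta_{n-1}^{-1/2}\log(1+\Delta_{n-1})$, which tends to $0$ on $\{Z_n\to\infty\}$.
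\item[(ii)] Let $g=p(\theta)$, and let $N$ be any initial size with $P_g[Z_n\to\infty]>0$. Under $P_g[\,\cdot\mid Z_n\to\infty]$, the probability that $\theta_n^*=\hat m_n$ tends to $1$, and
\[
\Delta_{n-1}^{1/2}(\theta_n^*-\theta)\xrightarrow{d}N(0,\sigma^2(\theta)).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In a power series family indexed by its mean, $\sigma^2(\theta)$ is the inverse of the Fisher information. The limit in (ii) is then the one obtained from the entire family tree in Theorem 5 of Gonz\'alez, Minuesa and del Puerto (2015).
\end{remark}

\section{Robustness for several trajectories}

From now on $\ell=\log(er)$.

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2). For every $\epsilon\in(0,1)$ there is $N_0$, and for every $N\ge N_0$ there is $C$, with the following property. For all $r,n\ge1$ and $\alpha\in[0,1]$ there is an estimator $\hat\theta$, based on $r$ copies of $\Zb$, such that for all $\theta\in\Theta$ and $g\in\V(\theta,\alpha)$,
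\begin{equation}\label{eq:upper}
P_g\Big[|\hat\theta-\theta|>C\big\{R(\theta)+\alpha\log(e\min\{r,1/\alpha\})\big\}\Big]\le\epsilon .
\end{equation}
If $\alpha r\ell\le1$, the second term in braces is at most $R(\theta)$.
\end{theorem}

The idea is as follows. Outliers of size $y$ shift the offspring mean by up to about $\alpha y$, and they cannot be seen in a generation with more than $y^2$ progenitors. They can be seen in generations with about $y^2/\ell$ progenitors, and the sample has about $r$ of these. Counting them there estimates the shift with variance of order
\[
y^2\,\frac{\alpha}{r\,y^2/\ell}=\frac{\alpha\ell}{r},
\]
whatever $y$ is. The estimator makes this correction at all scales at once, and it also accounts for generations with several outliers.

We now construct it. If $r>\alpha^{-2}$, keep only $\lfloor\alpha^{-2}\rfloor$ trajectories. If fewer than $r_0$ remain, where $r_0$ is a large constant, use $\tilde\theta_n$ on the first one. So suppose that $r_0\le r\le\alpha^{-2}$. Set the first trajectory aside, and form two groups of $\lfloor(r-1)/2\rfloor$ trajectories from the others.

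Fix an integer $B\ge3\tau\theta_+$ and a large constant $A$. Let $w$ be the odd function equal to $x$ on $[0,1]$, to $2-x$ on $[1,2]$ and to $0$ on $[2,\infty)$. For integer $j$ put
\[
K_j=B^j,\qquad y_j=A(\ell\max\{K_j,\ell\})^{1/2},\qquad w_j(x)=y_jw(x/y_j).
\]
Within a group, let $T_{ij}$ be the first generation $l\le n-1$ in which trajectory $i$ has more than $K_{j-1}$ progenitors. Let $k_{ij}$ be their number and $Y_{ij}$ their total offspring. Let $I_j$ be the set of $i$ such that $T_{ij}$ exists and $k_{ij}\le\max\{K_j,2\tau N\}$, and put $N_j=\sum_{i\in I_j}k_{ij}$. If a quantity needed below is undefined, set $\hat\theta=\theta_-$.

\medskip\noindent\emph{Stage 1.} From the first trajectory compute $t_0=\tilde\theta_n$ and the largest integer $J$ such that
\[
K:=K_J\le\min\Big\{\tfrac13\max_{l<n}\Phi_l,\ (\alpha\ell)^{-1}\Big\}.
\]

\noindent\emph{Stage 2.} From the first group compute
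\begin{equation}
\check\theta_j=t_0+N_j^{-1}\sum_{i\in I_j}w_j(Y_{ij}-k_{ij}t_0).
\end{equation}
If $K<\ell$, put $\hat\theta=\check\theta_J$ and stop. Otherwise let $J'$ be the largest $j\le J$ with $\alpha r^{1/2}K_j\le1$, and let $t$ be the point of $\Theta$ nearest to $\check\theta_{J'}$.

\medskip\noindent\emph{Stage 3.} This stage uses the second group and the levels $j_0\le j\le J$, where $j_0$ is the smallest $j$ with $K_j\ge\ell\max\{1,K/r\}$. For a law $h$, we write $h^k$ for its $k$-th convolution power, and $\eta_x$ denotes the point mass at $x$. For a signed measure $\mu$, we write $\|\mu\|=\sup_x|\mu([0,x])|$ and $\langle\mu,f\rangle=\sum_x\mu_xf(x)$. Put $\pi=p(t)$ and
\[
\hat\Pi_j=\frac1{N_j}\sum_{i\in I_j}\eta_{Y_{ij}}*\pi^{2K_j+1-k_{ij}},\qquad
\Pi_j(h)=\frac1{N_j}\sum_{i\in I_j}h^{k_{ij}}*\pi^{2K_j+1-k_{ij}}.
\]
Thus the generations of each level are completed to a common size with fictitious uncontaminated progenitors. Put
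\[
d=r^{-1/3}K^{-1/2}+\ell^{-2}\alpha^{1/2},\qquad \mathcal U=\bigcup_{\theta'\in\Theta,\ |\theta'-t|\le d}\V(\theta',\alpha),
\]
and choose $h\in\mathcal U$ which minimizes $\max_jK_j\|\hat\Pi_j-\Pi_j(h)\|$ to within $r^{-1/2}$. The sample space is countable, so any such choice is measurable.

Let $U_k$ be a centred sum of $k$ independent variables with law $\pi$. Define $F_J=w_J$ and
\[
F_j(x)=w_j(x)-E[w_{j+1}(x+U_{2K_{j+1}-2K_j})],\qquad j_0\le j<J.
\]
Put $f_j(z)=F_j(z-(2K_j+1)t)$ and $\psi(x)=E[w_{j_0}(x-t+U_{2K_{j_0}})]$. The estimator is
\begin{equation}\label{eq:est}
\hat\theta=t+\langle h-\pi,\psi\rangle+\sum_{j=j_0}^J\langle\hat\Pi_j-\Pi_j(h),f_j\rangle .
\end{equation}

\section{Optimality}

\begin{theorem}\label{thm:lower}
Assume (A1)--(A3), and fix $N\ge1$ and $\epsilon\in(0,1)$. There is $c>0$ such that for all $r,n\ge1$, $\alpha\in[0,1]$, $\theta\in[\theta_-,\theta_+-\epsilon]$ and every estimator $T$ based on $r$ copies of $\Zb$,
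\begin{equation}\label{eq:lower}
\sup_{\theta\le\theta'\le\theta+\epsilon}\ \sup_{g\in\G(\theta',\alpha)}P_g\big[|T-\theta'|\ge cD\big]\ge\frac{1-\epsilon}2
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] $D=(r\tau_\theta^n)^{-1/2}+\alpha$.
\item[(ii)] $D=R(\theta)$, provided that $\alpha r\ell\le1$.
\item[(iii)] $D=\alpha\log(e/\alpha)$, provided that $\alpha>0$, $r\le\alpha^{\epsilon-2}$, and $p_x(\cdot)\ge e^{-\kappa(x+1)}$ on $\Theta$ for all $x\ge0$.
\item[(iv)] $D=\alpha^{1/2}r^{-1/4}$, provided that $\alpha r\ell\le1$ and that the inner supremum is taken over all sequences $g^{(k)}\in\G(\theta',\alpha)$, $k\ge1$, where $g^{(k)}$ is the offspring law in generations with $k$ progenitors.
\end{enumerate}
\end{theorem}

Since $R(\cdot)$ is decreasing, Theorem \ref{thm:upper} and part (ii) show that \eqref{eq:rate} is the minimax rate when $\alpha r\ell\le1$. This condition always holds for $r=1$, so $\tilde\theta_n$ is rate optimal for all $\alpha$ simultaneously. When $\alpha r\ell>1$, the error in \eqref{eq:upper} is at most a constant times $(r\tau_\theta^n)^{-1/2}+\alpha\log(e/\alpha)$, which is within a factor $\log(e/\alpha)$ of part (i). For geometric and negative binomial families, parts (i)--(iii) show that \eqref{eq:upper} is sharp throughout $r\le\alpha^{\epsilon-2}$.

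\begin{remark}
The term $(\alpha\ell/r)^{1/2}$ in (ii) is obtained from two contaminated laws which have the same mean and the same bounded variance, and which do not depend on $n$. It is therefore not caused by outliers that make the population explode. The bound applies in particular to minimum disparity estimators built on the EM algorithm.
\end{remark}

\section{Example: additive controls}

Call the control \emph{additive} if $\phi_0(k)$ is distributed as a sum of $k$ independent copies of a nonnegative integer valued variable $\xi$, with $E[e^{u\xi}]<\infty$ for some $u>0$. The usual binomial, Poisson and negative binomial controls are additive, and $\xi=1$ gives the Bienaym\'e--Galton--Watson process. Condition (A2) holds with $\tau=E[\xi]$ as soon as $\tau\theta_->1$.

\begin{corollary}\label{cor:sizes}
Assume (A1) and (A2), with an additive control whose law is known. Then Theorem \ref{thm:upper} holds for an estimator based only on the generation sizes, and the condition $N\ge N_0$ can be replaced by $rN\ge N_0$.
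\end{corollary}

Theorem \ref{thm:lower} also applies to this smaller sample. For instance, Gonz\'alez, Minuesa and del Puerto (2015) simulate a CBP with one ancestor, Poisson offspring of mean $7$ and Poisson controls of mean $0.3k$. Our assumptions hold for it with $\Theta=[4,10]$. At $\theta=7$, for $r\ge N_0$ and $\alpha r\log(er)\le1$, the optimal error is of order
\[
\{(2.1^{-n}+\alpha\log(er))/r\}^{1/2},
\]
whether or not the progenitors are counted. Following the populations beyond a size of order $1/(\alpha\log(er))$ does not improve this order, while adding trajectories does.

\section{Concluding remarks}

Under the assumptions of Section 2, robust estimation of the offspring parameter does not require the family tree, nor a consistent estimator of the offspring law. In the range $\alpha r\log(er)\le1$, each long trajectory of counts is worth about $1/(\alpha\log(er))$ uncontaminated progenitors.

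The results have some limitations. They concern rates: the constants have not been optimized, and we make no claim about performance in small samples. The estimator \eqref{eq:est} uses an upper bound for $\alpha$, and we have proved adaptation to $\alpha$ and efficiency only for one trajectory. Finally, when $\alpha r\log(er)>1$ a logarithmic gap remains, except in the case covered by Theorem \ref{thm:lower}(iii).

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on $\kappa,\tau,\Theta$ and, except in Lemma \ref{lem:growth}, on $\epsilon$ and $N$. They never depend on $r,n,\alpha,\theta$ or $g$.

Given $g\in\V(\theta,\alpha)$, we realize the process with independent pairs $(X_{lj},X^0_{lj})$, whose marginals are $g$ and $p(\theta)$ and for which $P[X_{lj}\ne X_{lj}^0]\le\alpha$. A trajectory is \emph{clean up to $L$} if $X_{lj}=X^0_{lj}$ for all $l\le L$ and $j\le\Phi_l$. It is \emph{regular up to $L$} if, in addition, $\frac12\le\Phi_l/(\tau N\tau_\theta^l)\le\frac32$ for all $l\le L$.

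\begin{lemma}\label{lem:growth}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] Suppose that the offspring law has mean $\theta\in\Theta$ and second moment at most $v^2$. Then $E[\Phi_l]\le CN\tau_\theta^l$ and
\[
P\Big[\sup_l|\Phi_l/(\tau N\tau_\theta^l)-1|>1/2\Big]\le C/N.
\]
Moreover, $Z_l/\tau_\theta^l\to W$ and $\Phi_l/\tau_\theta^l\to\tau W$ a.s., where $W$ is finite and $\{W>0\}=\{Z_l\to\infty\}$ a.s.
\item[(ii)] If $g\in\V(\theta,\alpha)$, a trajectory fails to be regular up to $L$ with probability at most $C/N+C\alpha N\tau_\theta^L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (A2), $E[\Phi_l]\le CE[Z_l]$, and both $\Phi_l-\tau Z_l$ and $Z_{l+1}-\tau_\theta Z_l$ have $L^2$-norm at most $CE[Z_l]^{1/2}$. Hence $m_l=E[Z_l]/(N\tau_\theta^l)$ satisfies $m_{l+1}^{1/2}\le m_l^{1/2}+C\tau_\theta^{-l/2}$, so it is bounded. It follows that
\[
\sum_{l\ge0}\frac{|Z_{l+1}-\tau_\theta Z_l|+|\Phi_l-\tau Z_l|}{N\tau_\theta^l}
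\]
has $L^2$-norm at most $CN^{-1/2}$. This gives the probability bound and the two limits. By the Markov property, $P[W>0\mid Z_0,\dots,Z_l]\ge1-C/Z_l$ when $Z_l>0$, and L\'evy's zero--one law gives the last assertion.

(ii) Apply (i) to the process built from the $X^0_{lj}$ and the same controls. The probability that $X_{lj}\ne X_{lj}^0$ for some $l\le L$ and $j\le\frac32\tau N\tau_\theta^l$ is at most $C\alpha N\tau_\theta^L$.
\end{proof}

Given $\epsilon$, choose $N_0$ and $c_0$ so that the bound in (ii) is at most $\epsilon/20$ whenever $N\ge N_0$ and $\alpha N\tau_\theta^L\le c_0$. If $\alpha N\le c_0$, define
\begin{equation}\label{eq:L}
L=\max\{l\le n-1:\alpha N\tau_\theta^l\le c_0\},\qquad\text{so that}\qquad\tau_\theta^{-L}\le C(\tau_\theta^{-n}+\alpha).
\end{equation}

\subsection*{Proof of Lemma \ref{lem:conc}}

Let $\varphi$ be the characteristic function of $X-y$, where $X$ has law $g$, and put $u_0=(10Mk^{1/2})^{-1}$. For $|u|\le u_0$ the hypothesis gives $|\varphi(u)^k-1|\le0.3$. Since $\varphi$ is continuous and $\varphi(0)=1$, on this interval $\varphi(u)$ is the principal $k$-th root of $\varphi(u)^k$. Hence $|\varphi(u)-1|\le1/k$ there.

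For $|z|=1$ and integer $j\ge1$,
\[
|z^j-1-j(z-1)|\le\tbinom j2|z-1|^2=j(j-1)(1-\operatorname{Re}z).
\]
Taking expectations gives $|\varphi(ju)-1|\le j^2|\varphi(u)-1|$. Therefore, for every real $u$,
\[
|\varphi(u)-1|\le(1+|u|/u_0)^2/k\le2/k+200M^2u^2 .
\]
On the other hand, $|\varphi(u)-e^{iu(\theta-y)}|\le2\alpha+v^2u^2/2$. Put $\delta=|y-\theta|$, which we may assume positive, and $Q=200M^2+v^2$. For $0\le u\le\pi/\delta$ we obtain
\[
2u\delta/\pi\le|e^{iu\delta}-1|\le2(\alpha+1/k)+Qu^2 .
\]
The choice $u=\min\{\delta/(\pi Q),\pi/\delta\}$ yields $\min\{\delta^2/(\pi^2Q),1\}\le2(\alpha+1/k)<1$, which proves the lemma. \qed

\subsection*{Proof of Theorem \ref{thm:one}}

For $0\le L\le n-1$ and $\Lambda\ge1$, let $E(L,\Lambda)$ be the event that the trajectory is clean up to $L$, that $\Lambda^{-1}\le\Delta_l/\tau_\theta^l\le\Lambda$ for $0\le l\le L$, and that at most $\Lambda$ indices in $\{1,\dots,L\}$ are inadmissible. We show that there is $C_1$, depending only on $\Lambda$, $\epsilon$ and the model, such that
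\begin{equation}\label{eq:key}
P_g\big[E(L,\Lambda),\ |\tilde\theta_n-\theta|>C_1(\tau_\theta^{-L/2}+\alpha^{1/2})\big]\le\epsilon/2 .
\end{equation}
Call $t\in\Theta$ \emph{remote} if $|t-\theta|>C_1(\tau_\theta^{-L/2}+\alpha^{1/2})$. We may suppose that remote points exist, so that
\begin{equation}\label{eq:small}
\tau_\theta^{-L/2}+\alpha^{1/2}\le(\theta_+-\theta_-)/C_1 .
\end{equation}
Let $\F_l$ be generated by the controls of generations $0,\dots,l$ and the offspring pairs of generations $0,\dots,l-1$.

\emph{Generations up to $L$.} Let $\bar X^0_l$ be the average of the $X^0_{lj}$ over $j\le\Phi_l$. Put $\zeta_l=\min\{1,(H\Phi_l)^{1/2}|\bar X_l^0-\theta|/M\}$, with $\zeta_l=0$ if $\Phi_l=0$. Then $E[\zeta_l\mid\F_l]\le0.001$, so $E[e^{\zeta_l}\mid\F_l]\le e^{0.002}$. Let $x\ge1$. By Markov's inequality and a union bound, outside an event of probability $Ce^{-x}$ we have $\sum_{l=j}^L\zeta_l\le x+(L-j+1)/200$ for all $0\le j\le L$. On $E(L,\Lambda)$, $G_l(\theta)\le\zeta_{l-1}+\zeta_l$ for admissible $l\le L$. Hence
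\begin{equation}\label{eq:before}
\sum_{l=j+1}^LG_l(\theta)\le\Lambda+3x+\frac{L-j}{100},\qquad0\le j\le L .
\end{equation}

\emph{Generations after $L$.} For $l>L$, let $V_l$ be the indicator of the event that $\Delta_L\ge\tau_\theta^L/\Lambda$ and $G_l(t)<1$ for some remote $t$. If $V_l=1$ and $C_1\ge2M\Lambda^{1/2}$, then
\[
\Phi_l\ge\frac{\tau_\theta^L}{H\Lambda},\qquad|\bar X_{l-1}-\theta|>\frac{C_1}2(\tau_\theta^{-L/2}+\alpha^{1/2}),\qquad|\bar X_l-\bar X_{l-1}|\le2M\Phi_l^{-1/2}.
\]
The first two conditions are $\F_l$-measurable. For large $C_1$, \eqref{eq:small} allows us to apply Lemma \ref{lem:conc} with $k=\Phi_l$, $y=\bar X_{l-1}$ and $2M$ in place of $M$. It gives $E[V_l\mid\F_l]\le0.9$. By the Azuma--Hoeffding inequality,
\[
P\Big[\sum_{l=L+1}^{L+m}(1-V_l)<\frac m{20}-x\Big]\le e^{-m/200-x/5}.
\]
So on $E(L,\Lambda)$, outside an event of probability $Ce^{-x/5}$,
\begin{equation}\label{eq:after}
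\sum_{l=L+1}^j\Big(G_l(t)-\frac1{20}\Big)\ge-x\qquad\text{for all }j>L\text{ and all remote }t .
\end{equation}
Fix $x$ so that the two exceptional events have total probability at most $\epsilon/2$.

\emph{Comparison with $\theta$.} Suppose that $E(L,\Lambda)$, \eqref{eq:before} and \eqref{eq:after} hold, and let $t$ be remote. Write $S_j(t)=\sum_{l=1}^j(G_l(t)-1/20)$. Let $i$ be the largest index in $\{1,\dots,L\}$ with $\Delta_i^{1/2}|t-\theta|\le M$, or $i=0$ if there is none. Then
\[
\sum_{l=1}^i|G_l(t)-G_l(\theta)|\le\sum_{l=1}^i(\Delta_l/\Delta_i)^{1/2}\le C\Lambda .
\]
For $i<l\le L$, the triangle inequality gives $G_l(t)\ge1-G_l(\theta)$. Therefore, for every $j\le L$, by \eqref{eq:before},
\[
S_j(t)-S_L(\theta)\ge-C\Lambda+\sum_{l=\min\{i,j\}+1}^L\Big(\frac1{20}-2G_l(\theta)\Big)\ge0.03(L-i)-C(\Lambda+x).
\]
Together with \eqref{eq:after}, this gives $\rho_n(t)-\rho_n(\theta)\ge0.03(L-i)-C(\Lambda+x)$.

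If $i\ge1$, then $\tau_\theta^{(L-i)/2}\ge C_1/(M\Lambda^{1/2})$. If $i=0$, then $\tau_\theta^{L/2}\ge C_1/(\theta_+-\theta_-)$ by \eqref{eq:small}. In both cases $L-i$ is as large as we wish when $C_1$ is large. No remote point is then a minimizer, and \eqref{eq:key} follows.

(i) If $\alpha N>c_0$ the claim is trivial, because $\Theta$ is bounded. Otherwise take $L$ from \eqref{eq:L}. On a trajectory regular up to $L$ all the indices $1,\dots,L$ are admissible, by the choice of $H$, and $E(L,\Lambda)$ holds for a constant $\Lambda$ depending on $N$. Now use Lemma \ref{lem:growth}(ii) and \eqref{eq:key}. The claim for $\theta^*_n$ follows from its definition.

(ii) On $\{Z_n\to\infty\}$ we have $\Delta_0\ge1$, since $\phi_l(0)=0$. By Lemma \ref{lem:growth}(i), $\Delta_l/\tau_\theta^l$ has a positive limit on this set, and $\Delta_l/\min\{\Phi_{l-1},\Phi_l\}\to\tau_\theta^2/(\tau_\theta-1)<H$. So the conditional probability of $\bigcap_LE(L,\Lambda)$ tends to $1$ as $\Lambda\to\infty$. By \eqref{eq:key} with $\alpha=0$ and $L=n-1$, the sequence $\Delta_{n-1}^{1/2}(\tilde\theta_n-\theta)$ is conditionally tight.

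Gonz\'alez, Minuesa and del Puerto (2016) prove that $\Delta_{n-1}^{1/2}(\hat m_n-\theta)\xrightarrow{d}N(0,\sigma^2(\theta))$ given $\{Z_n\to\infty\}$. Their conditions are that $E[\phi_0(k)]/k\to\tau$ with $\tau_\theta>1$, that $Var[\phi_0(k)]/k$ is bounded, and that $Z_n/\tau_\theta^n$ has an a.s.\ finite limit which is positive exactly on $\{Z_n\to\infty\}$, an event of positive probability. These hold by (A2) and Lemma \ref{lem:growth}(i). Thus $\Delta_{n-1}^{1/2}(\hat m_n-\tilde\theta_n)$ is conditionally tight. Since $\log(1+\Delta_{n-1})\to\infty$, both assertions follow. \qed

\subsection*{Proof of Theorem \ref{thm:upper}}

With $\lfloor\alpha^{-2}\rfloor$ trajectories, $R(\theta)+\alpha\ell\le C\alpha\log(e/\alpha)$. It therefore suffices to prove the error bound $C(R(\theta)+\alpha\ell)$ when $r\le\alpha^{-2}$. For $r<r_0$ this is Theorem \ref{thm:one}(i). Let $r_0\le r\le\alpha^{-2}$, with $r_0$ large enough for the inequalities below. In particular $\ell\ge2\tau N$ and $\alpha N\le c_0$. Take $L$ from \eqref{eq:L}. We call an event \emph{negligible} if its probability is at most $\epsilon/10$, and we shall discard fewer than ten such events.

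By (A1) and Bernstein's inequality for subexponential variables, $A\ge8\kappa$ can be chosen so that
\begin{equation}\label{eq:bern}
P[|U|>y_j/8]\le r^{-8}
\end{equation}
for every centred sum $U$ of at most $3B\max\{K_j,\ell\}$ independent variables with laws in $\F_\Theta$.

\medskip\noindent\emph{Step 1: the levels.}
Outside a negligible event, the first trajectory is regular up to $L$. Then
\begin{equation}\label{eq:K}
K\le\tfrac12\tau N\tau_\theta^L,\qquad\alpha\ell K\le1,\qquad(rK)^{-1/2}\le CR(\theta).
\end{equation}
If $L=n-1$, the first inequality follows from $K\le\frac13\max_{l<n}\Phi_l$. If $L<n-1$, it follows from $K\le(\alpha\ell)^{-1}$, because then $\frac12\tau N\tau_\theta^L>c_0/(2\theta_+\alpha)$. The third inequality follows from \eqref{eq:L} and the maximality of $J$. By Theorem \ref{thm:one}(i) at level $\epsilon/10$, enlarging $N_0$ if necessary, we may also assume that $|t_0-\theta|\le CK^{-1/2}$. We condition on the first trajectory, and prove that the error is at most a constant times
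\[
\delta:=(rK)^{-1/2}+\alpha\ell .
\]

By Markov's inequality, outside two negligible events at least half of the trajectories of each group are regular up to $L$. Such a trajectory has $\Phi_0\le2\tau N$, $\Phi_l\le B\Phi_{l-1}$ for $1\le l\le L$, and $\Phi_L\ge K$. It therefore belongs to $I_j$ for every $j\le J$. So the events $\Omega_j=\{|I_j|\ge r/8\}$, $j\le J$, all occur in both groups. Note also that $N_j\ge|I_j|K_j/B$.

For a given group, let $\Hh_j$ be generated by its trajectories, each observed until $k_{ij}$ is revealed, or to the end if $T_{ij}$ does not exist. These $\sigma$-fields increase with $j$, and $I_j$, $N_j$ and $\Omega_j$ are $\Hh_j$-measurable. Given $\Hh_j$, the $Y_{ij}$ with $i\in I_j$ are independent with laws $g^{k_{ij}}$. If $K_j\ge2\tau N$ they are also $\Hh_{j+1}$-measurable, because $k_{ij}\le K_j$.

\medskip\noindent\emph{Step 2: the pilot estimator.}
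Fix $j\le J$, and let $Y^0_{ij}$ be the sum of the variables $X^0$ coupled with the terms of $Y_{ij}$. For $i\in I_j$ we have $k_{ij}|t_0-\theta|\le C(K_j^{1/2}+1)\le y_j/2$. By \eqref{eq:bern}, with probability at least $1-r^{-7}$ all the $Y_{ij}^0-k_{ij}t_0$ lie in $[-y_j,y_j]$, where $w_j$ is the identity. In that case
\[
|\check\theta_j-\theta|\le\Big|\frac1{N_j}\sum_{i\in I_j}(Y_{ij}^0-k_{ij}\theta)\Big|+\frac{2y_j}{N_j}\,\#\{i\in I_j:Y_{ij}\ne Y_{ij}^0\}.
\]
Given $\Hh_j$, the right-hand side has mean at most $vN_j^{-1/2}+2\alpha y_j$. Thus on $\Omega_j$, outside a negligible event,
\[
|\check\theta_j-\theta|\le C\{(rK_j)^{-1/2}+\alpha y_j\}.
\]
If $K<\ell$, the choice $j=J$ completes the proof. Otherwise take $j=J'$. Since $\alpha^{1/2}\le r^{-1/4}$, we get
\[
|t-\theta|\le C\{(rK)^{-1/2}+\ell\alpha^{1/2}r^{-1/4}\}\le d .
\]

We now condition on the first group as well, so that $t$ is fixed and $g\in\mathcal U$. There are at most $\ell$ levels $j_0\le j\le J$, and $y_j=A(\ell K_j)^{1/2}$ on them. The definitions and \eqref{eq:K} give
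\begin{equation}\label{eq:facts}
\ell^2d\le2K^{-1/2},\qquad K_jd+\theta_+\le y_j/8,\qquad y_{j_0}(\alpha+d^2)\le C\delta .
\end{equation}
For the last inequality, use $d^2\le2r^{-2/3}K^{-1}+2\alpha$ together with $y_{j_0}\le C\ell(1+(K/r)^{1/2})$ and $y_{j_0}\le A(\ell K)^{1/2}$.

\medskip\noindent\emph{Step 3: decomposition of the error.}
For any finite signed measure $\mu$, the sum $\sum_j\langle\mu*\pi^{2K_j},f_j\rangle$ telescopes to $\langle\mu,\psi\rangle$. Put $u_j=(h-g)*\pi^{2K_j}$. By \eqref{eq:est}, $\hat\theta-\theta=D_1+D_2+D_3$, where
\[
D_1=\langle g-\pi,\psi\rangle-(\theta-t),\quad
D_2=\sum_j\langle\hat\Pi_j-\Pi_j(g),f_j\rangle,\quad
D_3=\sum_j\langle u_j-\Pi_j(h)+\Pi_j(g),f_j\rangle .
\]

Write $p=p(\theta)$. We have $|\langle g-p,\psi\rangle|\le2\alpha y_{j_0}$. Since $w'=1$ on $(-1,1)$ and $|w'|\le1$, \eqref{eq:bern} gives
\[
|\psi(x)-\psi(0)-x|\le2x\big(r^{-8}+\mathbf 1\{x>y_{j_0}/2\}\big),\qquad x\ge0 .
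\]
By \eqref{eq:pointwise} and $y_{j_0}\ge8\kappa\ell$, it follows that $|\langle p-\pi,\psi\rangle-(\theta-t)|\le Cd/r$. Hence $|D_1|\le C\delta$, by \eqref{eq:facts}.

\medskip\noindent\emph{Step 4: the term $D_2$.}
When multiplied by the indicators of the $\Omega_j$, the terms of $D_2$ are martingale differences. By Jensen's inequality, the conditional variance of the $j$-th one is at most $CQ_j/(rK_j^2)$, where
\[
Q_j=\max_{1\le k\le K_j}\langle g^k*\pi^{2K_j+1-k},f_j^2\rangle .
\]
Since $|w_J(x)|\le\min\{|x|,y_J\}$ and $\|g^k-p^k\|_1\le2\alpha k$, we have $Q_J\le C(K+K^2d^2+\alpha Ky_J^2)\le CK$.

Let $j<J$. Then $|F_j|\le Cy_j$. By \eqref{eq:bern} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:band}
|F_j(x)|\le Cy_jr^{-4}\qquad\text{if }|x|\le y_j/2\text{ or }|x|\ge3y_{j+1}.
\end{equation}
Indeed, in the first case the two linear parts cancel, because $U_k$ is centred. In the second case both terms vanish unless $|U_{2K_{j+1}-2K_j}|>y_{j+1}$.

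Choose a law $q$ with $g\le p+\alpha q$. Since $\alpha k\le1$, the measure $g^k$ is at most $p^k+k\alpha\,q*p^{k-1}$ plus a measure of mass at most $(\alpha k)^2$. Consider the convolutions of these parts with $\pi^{2K_j+1-k}$. Under the first, by \eqref{eq:bern} and \eqref{eq:facts}, the argument of $F_j$ is within $y_j/4$ of zero, except with probability $r^{-8}$. Under the second, normalized to be a law, it is within $y_j/4$ of the variable with law $q$, with the same exception. So \eqref{eq:band} gives
\[
Q_j\le Cy_j^2\big\{r^{-8}+\alpha K_j\,q([y_j/4,4y_{j+1}])+\alpha^2K_j^2\big\}.
\]
The intervals $[y_j/4,4y_{j+1}]$ have bounded overlap, and $K_{j_0}\ge\ell K/r$. The total variance is therefore at most
\[
\frac C{rK}+\frac{C\ell}r\Big(\frac{r^{-8}}{K_{j_0}}+\alpha+\alpha^2K\Big)\le\frac C{rK}.
\]
Thus $|D_2|\le C\delta$ outside a negligible event.

\medskip\noindent\emph{Step 5: the term $D_3$.}
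The squared Hellinger distance is subadditive over products. By (A1), every $h'\in\mathcal U$ therefore satisfies
\[
\|(h')^k-\pi^k\|_1\le e_j:=2\alpha K_j+2\kappa dK_j^{1/2},\qquad k\le K_j .
\]
For $j\le J$ we have $e_j\le C/\ell\le1/(2B^2)$.

Let $1\le j\le J$ and $1\le k\le K_j$. From $h^k-g^k=(h-g)*\sum_{s=0}^{k-1}h^s*g^{k-1-s}$ we get
\[
k^{-1}(h^k-g^k)*\pi^{2K_j+1-k}=(h-g)*\pi^{K_j}*\nu,
\]
where $\nu$ is a law with $\|\nu-\pi^{K_j}\|_1\le2e_j$. Now $\|\mu*\mu'\|\le\|\mu\|\,\|\mu'\|_1$ and $K_j\ge2K_{j-1}$. Hence
\begin{equation}\label{eq:lin}
\big\|k^{-1}(h^k-g^k)*\pi^{2K_j+1-k}-u_j\big\|\le2e_j\|u_{j-1}\| .
\end{equation}
Put $a_j=K_j\|u_j\|$. Then $a_0\le2e_0$, and \eqref{eq:lin} with $k=K_j$ gives $a_j\le2e_j+2Be_ja_{j-1}$. By induction, $a_j\le4e_j$ for $0\le j\le J$. Averaging \eqref{eq:lin} over $i\in I_j$ with weights $k_{ij}/N_j$ gives
\begin{equation}\label{eq:lin2}
K_j\|\Pi_j(h)-\Pi_j(g)-u_j\|\le2Be_ja_{j-1},\qquad j_0\le j\le J .
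\end{equation}

Next we use the choice of $h$. For independent real variables $W_1,\dots,W_m$, symmetrization and Doob's inequality give
\[
E\sup_x\Big|\sum_{i}(\mathbf 1\{W_i\le x\}-P[W_i\le x])\Big|^2\le16m .
\]
Apply this, given $\Hh_j$, to the $Y_{ij}$ plus independent variables with laws $\pi^{2K_j+1-k_{ij}}$, and average over the latter by Jensen's inequality. On $\Omega_j$ this yields $E[K_j^2\|\hat\Pi_j-\Pi_j(g)\|^2\mid\Hh_j]\le C/r$. There are at most $\ell$ levels, so outside a negligible event $\max_jK_j\|\hat\Pi_j-\Pi_j(g)\|\le C(\ell/r)^{1/2}$. Since $g\in\mathcal U$, it follows that
\[
\max_jK_j\|\Pi_j(h)-\Pi_j(g)\|\le C(\ell/r)^{1/2}.
\]
By \eqref{eq:lin2}, $a_j\le C(\ell/r)^{1/2}+a_{j-1}/B$. Starting from $a_{j_0-1}\le4e_{j_0}$, we obtain
\[
a_{j-1}\le C(\ell/r)^{1/2}+4e_{j_0}B^{j_0-j},\qquad j_0\le j\le J .
\]

The function $f_j$ has total variation at most $Cy_j$, and the measures in $D_3$ have total mass zero. Summation by parts and \eqref{eq:lin2} now give
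\begin{align*}
|D_3|&\le C\sum_j\frac{y_je_j}{K_j}a_{j-1}
\le C\ell^{1/2}\sum_j(\alpha K_j^{1/2}+d)\big\{(\ell/r)^{1/2}+e_{j_0}B^{j_0-j}\big\}\\
&\le Cr^{-1/2}(\alpha\ell K^{1/2}+\ell^2d)+Cy_{j_0}(\alpha^2K_{j_0}+d^2)\le C\delta,
\end{align*}
where the last step uses \eqref{eq:K} and \eqref{eq:facts}. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

It suffices to find $\theta'=\theta+\delta$ with $2cD\le\delta\le\epsilon$, and laws $g\in\G(\theta,\alpha)$ and $g'\in\G(\theta',\alpha)$, for which the laws $P_0$ and $P_1$ of the sample satisfy $\|P_1-P_0\|_1\le2\epsilon$. When $D$ is comparable to a sum of two terms, the terms can be treated separately. Write $p=p(\theta)$ and $p'=p(\theta')$.

\medskip\noindent\emph{Step 1: an information bound.}
For a signed measure $\mu$ and a positive measure $\nu$, let $\chi(\mu\mid\nu)=\sum_x\mu_x^2/\nu_x$, with $0/0=0$. Its square root is a norm in $\mu$. By the Cauchy--Schwarz inequality, $\chi$ is jointly convex and
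\begin{equation}\label{eq:tensor}
\chi(\mu*\mu'\mid\nu*\nu')\le\chi(\mu\mid\nu)\,\chi(\mu'\mid\nu').
\end{equation}
In particular, convolving both arguments with the same law does not increase $\chi$.

For $0<s<1$ put $\mu=g'-g$, $g_s=g+s\mu$ and $s_*=\min\{s,1-s\}$. The Fisher information about $s$ in a total of $k$ offspring numbers is
\[
\mathcal I_k(s)=k^2\chi(\mu*g_s^{k-1}\mid g_s^k)\le k\chi(\mu\mid g_s).
\]
The inequality holds because the score of the total is a conditional expectation of the sum of the individual scores.

The probability of each value of the sample is a polynomial in $s$. Its logarithmic derivative is the sum of the scores of the generations, and these are orthogonal. Let $n_k(s)$ be the expected number, under $g_s$, of $l<n$ with $\Phi_l=k$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:path}
\|P_1-P_0\|_1\le\int_0^1\mathcal J(s)^{1/2}\,ds,\qquad\mathcal J(s)=r\sum_{k\ge1}n_k(s)\mathcal I_k(s).
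\end{equation}
This remains true when $g$ and $g'$ depend on $k$. Since $s_*^{-1/2}$ is integrable, it suffices to make $\sup_ss_*\mathcal J(s)$ small. By (A1),
\begin{equation}\label{eq:cleanchi}
\chi(p'-p\mid(1-s)p+sp')\le2\kappa^2\delta^2/s_* .
\end{equation}

\medskip\noindent\emph{Step 2: part (i).}
Take $g=p$, $g'=p'$ and $\delta=\gamma(r\tau_\theta^n)^{-1/2}$, with $\gamma\le\epsilon$ small. Since $n\delta$ is bounded, Lemma \ref{lem:growth}(i) gives $\sum_kkn_k(s)\le C\tau_{\theta'}^n\le C\tau_\theta^n$. Hence $s_*\mathcal J(s)\le C\gamma^2$.

The term $\alpha$ follows from a standard argument (see Chen, Gao and Ren (2018)). If $\delta=\alpha\min\{\epsilon,1/\kappa\}$, the measure $(1-\alpha)\max\{p,p'\}$ has mass at most $1$. Any law which dominates it belongs to both neighbourhoods, so we can take $g=g'$.

\medskip\noindent\emph{Step 3: two laws with equal mean and variance.}
Let $\alpha>0$, and let $y$ be an integer which exceeds a large constant and satisfies $\alpha y^2\le1$. Put $\delta=c_1\alpha y$, with $c_1\le1$ a small constant, and let $q_x=(1-e^{-1/y})e^{-x/y}$. We seek $\beta_x=y^{-1}Q(x/y)\mathbf 1\{0\le x\le y\}$, with $Q$ a quadratic polynomial, such that
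\[
\alpha\sum_xx^i\beta_x=-(1-\alpha)\sum_xx^i(p'_x-p_x),\qquad i=0,1,2.
\]
After division by $\alpha y^i$, the right-hand sides are $O(c_1)$ by \eqref{eq:pointwise}, and the first one is zero. The matrix of this linear system for the coefficients of $Q$ tends, as $y\to\infty$, to the invertible $3\times3$ Hilbert matrix. So $Q$ exists, and $|\beta_x|\le q_x/2$ if $c_1$ is small. Define
\[
g=(1-\alpha)p+\alpha q,\qquad g'=(1-\alpha)p'+\alpha(q+\beta).
\]
The moments of $\mu=g'-g$ of orders $0$, $1$ and $2$ vanish. Moreover $g_s\ge\alpha q/2$, and by \eqref{eq:pointwise}, \eqref{eq:cleanchi} and $\delta^2\le\alpha$,
\begin{equation}\label{eq:mu}
|\mu_x|\le C\alpha\big(ye^{-x/(2\kappa)}+y^{-1}\mathbf 1\{x\le y\}\big),\qquad\chi(\mu\mid g_s)\le C\alpha/s_* .
\end{equation}

\medskip\noindent\emph{Step 4: large generations carry little information.}
We show that, for some constant $C_0\ge1$,
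\begin{equation}\label{eq:large}
\mathcal I_k(s)\le\frac C{s_*}\Big(\frac{\alpha^2y^6}k\,e^{C_0y^2/k}+\alpha e^{-ck}\Big),\qquad k\ge C_0y .
\end{equation}
Let $b=(\eta_0+\eta_1)/2$. By (A3), $g_s\ge b/\kappa$. So $g_s^{k-1}$ is a mixture of laws with a convolution factor $b^V$, where $V$ is binomial with parameters $k-1$ and $1/\kappa$. Put $m=\lfloor k/(5\kappa)\rfloor$, and take $C_0$ so large that $m\ge128\kappa y$. Since $P[V<2m]\le e^{-ck}$, convexity and \eqref{eq:tensor} give
\begin{equation}\label{eq:extract}
\chi(\mu*g_s^{k-1}\mid g_s^k)\le\chi(\mu*b^{2m}\mid g_s*b^{2m})+e^{-ck}\chi(\mu\mid g_s).
\end{equation}

Let $\nabla=\eta_1-\eta_0$. Taylor's formula for the generating function of $\mu$ at $1$ gives $\mu=\nabla^3*\nu$, with $\nu_x=\sum_{j\ge x+3}\binom{j-x-1}2\mu_j$. By \eqref{eq:mu}, the measure $\omega=\nu*b^3$ satisfies
\[
|\omega_x|\le C\alpha y^2\min\{1,e^{-(x-y)/(2\kappa)}\}.
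\]
Represent $b^m$ as the law of the number of positive terms among $m$ independent random signs. The density of $\nabla^3*b^{m-3}$ with respect to $b^m$ is $8$ times the average of the $\binom m3$ products of three distinct signs. These products are orthonormal, so $\chi(\nabla^3*b^{m-3}\mid b^m)=64/\binom m3$. By \eqref{eq:tensor},
\begin{equation}\label{eq:kraw}
\chi(\mu*b^{2m}\mid g_s*b^{2m})\le Cm^{-3}\chi(\omega*b^m\mid g_s*b^m).
\end{equation}

Write $\omega=\omega'+\omega''$, where $\omega'$ is the restriction of $\omega$ to $[0,m/(64\kappa)]$. As $y$ is large,
\[
\chi(\omega''*b^m\mid g_s*b^m)\le\chi(\omega''\mid\alpha q/2)\le C\alpha y^5e^{-cm}.
\]
We split the sum which defines $\chi(\omega'*b^m\mid g_s*b^m)$ at $x=3m/4$. Its terms vanish for $x>2m$. For $3m/4<x\le2m$, Hoeffding's inequality gives $|(\omega'*b^m)_x|\le C\alpha y^3e^{-m/10}$, while $(g_s*b^m)_x\ge\alpha q_x/4\ge\alpha e^{-2m/y}/(8y)$. These terms contribute at most $C\alpha y^7e^{-cm}$.

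For $x\le3m/4$ we use $(g_s*b^m)_x\ge(b^m)_x/(2\kappa)$ and, for $j\ge0$,
\[
\frac{(b^m)_{x-j}}{(b^m)_x}\le\Big(\frac x{m-x}\Big)^j\le\exp\{8j(x-m/2)_+/m\}.
\]
If $U+m/2$ has law $b^m$, then $E[e^{uU}]\le e^{mu^2/8}$. Hence
\[
\sum_{x\le3m/4}\frac{(b^m)_{x-j}^2}{(b^m)_x}\le E\big[e^{8j(U+j)_+/m}\big]\le2e^{16j^2/m}.
\]
By Minkowski's inequality, the terms with $x\le3m/4$ contribute at most
\[
C\Big(\sum_{j\le m/(64\kappa)}|\omega_j|e^{8j^2/m}\Big)^2\le C\alpha^2y^6e^{64y^2/m}.
\]
Here we used that $|\omega_j|e^{8j^2/m}\le C\alpha y^2e^{-j/(8\kappa)}$ for $2y<j\le m/(64\kappa)$. Substituting these three bounds in \eqref{eq:kraw} and \eqref{eq:extract}, and absorbing powers of $y\le k$ in $e^{-ck}$, proves \eqref{eq:large}.

\medskip\noindent\emph{Step 5: summation over the generations.}
The laws $g_s$ have mean at least $\theta_-$, bounded second moment, and mass at least $1/(2\kappa)$ at $0$. We deduce from these three properties alone that
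\begin{equation}\label{eq:green}
\sum_{2^i\le k<2^{i+1}}n_k(s)\le C,\qquad i\ge0 .
\end{equation}
Put $\lambda=(1+\tau\theta_-)/2>1$. By (A2) and Chebyshev's inequality, $P[\Phi_{l+1}<\lambda k\mid\Phi_l=k]\le C/k$. So there is $k_1$ such that, given $\Phi_l=k\ge k_1$, with probability at least $1/2$ we have $\Phi_{l+j}\ge\lambda^jk$ for all $j$. Given $\Phi_l=k<k_1$, the process dies out at once with probability at least $(2\kappa)^{-k_1}$. Thus, after each visit to a dyadic block, the chain $\{\Phi_l\}$ has probability at least $c$ of leaving the block for ever within $C$ steps. This proves \eqref{eq:green}.

Suppose now that $k_*\ge C_0y$ and that $s_*\mathcal I_k(s)\le k\iota$ for all $k<k_*$. Then \eqref{eq:large} and \eqref{eq:green} give
\begin{equation}\label{eq:sum}
s_*\mathcal J(s)\le Cr\Big(k_*\iota+\frac{\alpha^2y^6}{k_*}e^{C_0y^2/k_*}+\alpha e^{-ck_*}\Big).
\end{equation}

\medskip\noindent\emph{Step 6: parts (ii)--(iv).}
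The sets $\G(\theta,\alpha)$ increase with $\alpha$. In (ii) and (iv) we may therefore replace $\alpha$ by a small constant multiple of it, and assume that $0<\alpha r\ell\le c_2$. We choose first a small constant $\gamma\le\epsilon$, and then $c_2\le\gamma$ small in terms of $\gamma$.

(ii) Take $y=\lfloor\gamma(\ell/(\alpha r))^{1/2}\rfloor$. Then $\alpha y^2\le\gamma^2\ell/r\le1$, and $y/\ell$ is as large as we wish when $c_2$ is small. So $k_*=4C_0y^2/\ell\ge C_0y$. By \eqref{eq:mu} we can take $\iota=C\alpha$, and \eqref{eq:sum} gives
\[
s_*\mathcal J(s)\le C\big(\gamma^2+\gamma^4\ell^3r^{-3/4}\big)\le C\gamma^2 .
\]
Here $\delta=c_1\alpha y\le\epsilon$ is of order $(\alpha\ell/r)^{1/2}$. Together with (i), this proves (ii).

(iii) By (i), we may assume that $\alpha$ is smaller than any given constant. Take $y=\lfloor\epsilon\log(1/\alpha)/(2\kappa)\rfloor$ and $k_*=C_0y^2$. The lower bound on $p_x(\cdot)$ gives $\chi(\alpha\beta\mid g_s)\le C\alpha^2e^{\kappa y}$. With \eqref{eq:cleanchi}, we can therefore take $\iota=C\alpha^{2-\epsilon/2}$. For small $\alpha$ we have $e^{-ck_*}\le\alpha$, and \eqref{eq:sum} gives
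\[
s_*\mathcal J(s)\le Cr\alpha^{2-\epsilon/2}y^4\le C\alpha^{\epsilon/2}y^4,
\]
which tends to $0$ with $\alpha$. Here $\delta$ is of order $\alpha\log(e/\alpha)$.

(iv) Take $y=\lfloor\gamma\alpha^{-1/2}r^{-1/4}\rfloor$ and $k_*=C_0y^2$. For $k\ge k_*$ use the pair of Step 3, and for $k<k_*$ use the same pair with $\beta$ replaced by $0$. The three properties used in Step 5 still hold, and by \eqref{eq:cleanchi} we can take $\iota=C\delta^2$. Then \eqref{eq:sum} gives $s_*\mathcal J(s)\le Cr(\alpha^2y^4+\alpha)\le C(\gamma^4+c_2)$. Here $\delta\le\epsilon$ is of order $\alpha^{1/2}r^{-1/4}$. \qed

\subsection*{Proof of Corollary \ref{cor:sizes}}

The generation sizes form a Bienaym\'e--Galton--Watson process with offspring law $\bar g=\sum_jP[\xi=j]g^j$. Define $\bar p(\theta)$ in the same way. It has mean $\tau\theta$ and an exponential moment which is bounded uniformly in $\theta$. By convexity and subadditivity,
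\[
\|\bar g-\bar p(\theta)\|_1\le\tau\|g-p(\theta)\|_1,\qquad
\|\bar p(\theta)^{1/2}-\bar p(\theta')^{1/2}\|_2^2\le\tau\kappa^2(\theta-\theta')^2 .
\]
So the family $\bar p(\theta)$, indexed by its mean, and the identity control satisfy (A1) and (A2) with other constants. Apply Theorem \ref{thm:upper} with $\min\{1,\tau\alpha\}$ in place of $\alpha$, and divide the estimator by $\tau$. If $N<N_0$, first add up the trajectories in groups of $\lceil N_0/N\rceil$. Each sum is again a Bienaym\'e--Galton--Watson process, and the number of trajectories is reduced only by a bounded factor. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Braunsteins, P., Hautphenne, S. and Kerlidis, J. (2025). Existence and non-existence of consistent estimators in supercritical controlled branching processes. arXiv:2504.03389.

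Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} \textbf{49}, 272--294.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} \textbf{46}, 1932--1960.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} \textbf{16}, 552--586.

Duval, C. and Hoffmann, M. (2011). Statistical inference across time scales. \emph{Electron. J. Stat.} \textbf{5}, 2004--2030.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} \textbf{56}, 607--617.

Gonz\'alez, M., Minuesa, C. and del Puerto, I. (2015). Minimum disparity estimation in controlled branching processes. arXiv:1511.06400.

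Gonz\'alez, M., Minuesa, C. and del Puerto, I. (2016). Maximum likelihood estimation and expectation--maximization algorithm for controlled branching processes. \emph{Comput. Statist. Data Anal.} \textbf{93}, 209--227.

Gonz\'alez, M., Minuesa, C., del Puerto, I. and Vidyashankar, A. N. (2021). Robust estimation in controlled branching processes: Bayesian estimators via disparities. \emph{Bayesian Anal.} \textbf{16}, 1009--1037.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} \textbf{35}, 73--101.

Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. \emph{Ann. Statist.} \textbf{22}, 1081--1114.

Lockhart, R. (1982). On the non-existence of consistent estimates in Galton--Watson processes. \emph{J. Appl. Probab.} \textbf{19}, 842--846.

Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. \emph{Scand. J. Stat.} \textbf{36}, 270--296.

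McDonald, D. R. (1979). On local limit theorem for integer-valued random variables. \emph{Theory Probab. Appl.} \textbf{24}, 613--619.

Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika} \textbf{41}, 100--115.

Schuhmacher, D., Sturm, A. and Z\"ahle, H. (2016). On qualitative robustness of the Lotka--Nagaev estimator for the offspring mean of a supercritical Galton--Watson process. \emph{J. Statist. Plann. Inference} \textbf{169}, 56--70.

Sriram, T. N. and Vidyashankar, A. N. (2000). Minimum Hellinger distance estimation for supercritical Galton--Watson processes. \emph{Statist. Probab. Lett.} \textbf{50}, 331--342.

Stoimenova, V., Atanasov, D. and Yanev, N. (2004). Robust estimation and simulation of branching processes. \emph{C. R. Acad. Bulgare Sci.} \textbf{57}, 19--22.

Yanev, N. M. (1975). Conditions for degeneracy of $\varphi$-branching processes with random $\varphi$. \emph{Theory Probab. Appl.} \textbf{20}, 421--428.

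\endgroup

\end{document}
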